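\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\Ob}{\overline{\Omega}}

\title{An elementary proof of existence and uniqueness for a Hamilton-Jacobi model of asynchronous data flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Barnard, Huang, and Hauck that their Hamilton-Jacobi model of data flow in a parallel computer has a unique viscosity solution, and that this solution is continuous. Both the first-order and the second-order flux are covered, with boundary conditions in the viscosity sense. We assume only that the processor speed is continuous and nonnegative and that the cumulative initial and inflow data are continuous. The second-order term is handled by passing a parabola through three points, which replaces the Crandall-Ishii lemma and the measure theory behind it. The solution is obtained as a uniform limit of solutions of ordinary differential equations.
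\end{abstract}

\section{Introduction}

The largest computers have far too many processors for a simulation to follow each one, which makes coarse descriptions of their performance attractive. Barnard, Huang, and Hauck \cite{BHH} introduced such a description for a periodic lattice of processors that slow down when they, or their neighbors, run short of data. A formal limit led them to a Hamilton-Jacobi equation for the amount of data that has passed a given stage of the computation. Their main result \cite[Theorem 3.1]{BHH} is that this equation has a unique, continuous viscosity solution. Front-type solutions of the associated conservation law were studied by Hauck, Herty, and Visconti \cite{HHV}.

The proof in \cite{BHH}, which is the only one known to us, combines Perron's method \cite{IS} with the comparison theorem of Giga, Goto, Ishii, and Sato \cite{GGIS} for singular parabolic equations on unbounded domains. That theorem rests on the Crandall-Ishii lemma \cite{CI}, and through it on Jensen's lemma \cite{J} and Alexandrov's theorem on the twice differentiability of convex functions. It also presupposes that the functions being compared are ordered on the whole parabolic boundary. This requires a further argument here, since no data are given at the outflow and the data at the inflow need not be attained.

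We propose a proof that uses none of these results. It needs only compactness, Taylor's formula, and the Picard-Lindel\"of theorem, and it comes from two observations. First, the flux contains a single second derivative. To order two such derivatives it is enough to order two second differences and then interpolate by parabolas. Second, the flux lies between zero and the processor speed, and it takes these extreme values when the density is very small or very large. The inflow boundary can therefore be treated by comparing slopes in time, with no barriers. The Lipschitz hypotheses of \cite{BHH} turn out to be unnecessary. The inflow is described there as regular, without a precise condition. We take this to mean that its time integral is continuous, and we show that the conclusion can fail otherwise.

The remaining ingredients are classical, and we prove what we use. The penalizations and the doubling of variables follow \cite{CIL}, and the use of sup- and inf-convolutions follows \cite{JLS}. The passage to the limit is the method of Barles and Perthame \cite{BP} and Barles and Souganidis \cite{BS}. Boundaries on which no data are needed were studied by Crandall and Newcomb \cite{CN}. Subtracting a parabola to produce an interior extremum is Schwarz's old device for symmetric second derivatives. The closest work in spirit is that of Armstrong and Smart \cite{AS}, who used finite differences to remove Alexandrov's theorem from the uniqueness proof for the infinity Laplacian. A different way to avoid the Crandall-Ishii lemma, for elliptic problems, is proposed in the preprint \cite{O}.

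Section \ref{sec:discrete} sets up the approximating system. Section \ref{sec:continuum} contains the theorem, its proof, and the extension to higher dimensional lattices. Section \ref{sec:examples} gives two examples concerning the inflow. The definitions and the four lemmas used in the proof are in Appendix \ref{sec:appendix}, with complete proofs.

\section{The discrete model}\label{sec:discrete}

Let $x\in\bbT=\R/\mathbb{Z}$ label the processor and let $z\in[0,1]$ label the stage. For $T>0$, set
\[
\Omega=\bbT\times(0,1)\times(0,T),\qquad
\Sigma=\bbT\times[0,1)\times[0,T),\qquad
\Gamma=\{(x,z,t)\in\Ob: zt=0\}.
\]
Near any point we identify $\bbT$ with an interval. The data of the problem are a continuous speed $\alpha:\bbT\to[0,\infty)$ and a continuous function $g:\Ob\to\R$. In the application,
\begin{equation}\label{eq:g}
g(x,z,t)=\int_z^1\rho_0(x,\xi)\,d\xi+\int_0^t\phi_{\rm bc}(x,s)\,ds,
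\end{equation}
where $\rho_0$ is the initial density and $\phi_{\rm bc}$ is the prescribed inflow.

\subsection{Processor throttling}

Fix $r_*>0$ and $\beta\in(0,1]$. The two throttling mechanisms of \cite{BHH} combine into the function
\[
W(r,r')=\max\Big\{0,\min\Big\{1,\frac{r}{r_*},\frac{r'}{\beta r_*}\Big\}\Big\},
\]
where $r$ measures the data available locally and $r'$ the data available from neighbors. We use only that $W$ is Lipschitz, nondecreasing in each argument, and satisfies
\begin{equation}\label{eq:W}
0\le W\le1,\qquad W=0\ \text{ if } r\le0,\qquad W=1\ \text{ if } r,r'\ge r_*.
\end{equation}

\subsection{The system in cumulative form}

Fix $\eta>0$ and $\kappa\ge0$. For a large integer $N$, let $h=1/N$ and $\delta=h/\eta$, and take the nodes $x_i=(i-\frac12)h\in\bbT$ and $z_k=k\delta\in[0,1]$. Let $G_h$ be the set of points $(x_i,z_k,t)$ with $k\ge1$ and $0\le t\le T$. Suppressing $t$, define
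\begin{gather*}
D_jf=\frac{f(x+jh,z-\delta)-f(x,z)}{\delta},\qquad j=-1,0,1,\\
\Phi_h[f]=\alpha(x)\,W\Big(D_0f,\ \min\{D_{-1}f,D_1f\}+\kappa\,\frac{f(x+h,z)-2f(x,z)+f(x-h,z)}{h^2}\Big).
\end{gather*}
This flux is \emph{monotone}: $\Phi_h[f](m)$ is a nondecreasing function of the differences $f(m')-f(m)$, where $m'$ runs over the five neighbors of $m$ that appear in the formula. The discrete model is
\begin{equation}\label{eq:ODE}
\p_tP_h=\Phi_h[P_h]\ \text{ on } G_h,\qquad P_h=g\ \text{ when } z=0\text{ or }t=0.
\end{equation}
If $\kappa=0$ and $1/\delta$ is an integer, this is the microscopic model of \cite{BHH} with prescribed inflow, written for the variables $R_{i,k+1}=P_h(x_i,z_k,\cdot)$ of that paper.

\begin{proposition}\label{prop:ODE}
The system \eqref{eq:ODE} has a unique solution. On $G_h$ it is $C^1$ in $t$, and $0\le\p_tP_h\le\alpha$.
\end{proposition}

\begin{proof}
The system is finite, and its right-hand side is continuous in $t$ and globally Lipschitz in the unknowns. Hence the Picard-Lindel\"of theorem applies. The bounds follow from \eqref{eq:W}.
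\end{proof}

\section{The continuum model}\label{sec:continuum}

\subsection{The limiting flux}

For a $C^2$ function $\psi$, let
\begin{equation}\label{eq:Phi}
\Phi[\psi]=\alpha(x)\,W\big(-\p_z\psi,\ -\p_z\psi-\eta|\p_x\psi|+\kappa\,\p_x^2\psi\big).
\end{equation}
The fluxes $\Phi^{(0)}$ and $\Phi^{(1)}$ of \cite[(3.20)]{BHH} are the cases $\kappa=0$ and $\kappa=\eta\varepsilon/2$, where $\varepsilon>0$ is a fixed parameter. (The inner positive parts in their formulas can be omitted, because $W$ is already cut off at zero.) By Taylor's formula, $D_j\psi\to j\eta\,\p_x\psi-\p_z\psi$ and the second difference quotient tends to $\p_x^2\psi$, locally uniformly. Thus
\begin{equation}\label{eq:consistent}
\Phi_h[\psi](m_h)\to\Phi[\psi](m)\qquad\text{as } h\to0\text{ and }m_h\to m.
\end{equation}

\subsection{A Hamilton-Jacobi formulation}

With $g$ as in \eqref{eq:g}, problem (3.28) of \cite{BHH} reads
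\begin{equation}\label{eq:HJ}
\p_tP=\Phi[P]\ \text{ in }\Omega,\qquad P=g\ \text{ on }\Gamma.
\end{equation}
As in \cite{BHH}, both conditions are understood in the viscosity sense, which is recalled in Definition \ref{def:visc}.

\begin{theorem}\label{thm:main}
Let $\kappa\ge0$, let $\alpha$ be continuous and nonnegative, and let $g$ be continuous. Then \eqref{eq:HJ} has exactly one viscosity solution $P$. It extends continuously to $\Ob$, and $\sup_{G_h}|P_h-P|\to0$ as $h\to0$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:comparison} shows that a subsolution $u$ lies below a supersolution $v$ on $\Sigma$, provided that
\begin{equation}\label{eq:rates}
u(x,z,t)-u(x,z,t')\le\alpha(x)(t-t'),\qquad v(x,z,t)-v(x,z,t')\ge0
\end{equation}
whenever $(x,z,t)\in\Sigma$ and $0\le t'<t$. We use this for both halves of the theorem.

\emph{Uniqueness.} Let $u=P^*$ and $v=\tilde P_*$, where $P$ and $\tilde P$ are solutions. Suppose that the first inequality in \eqref{eq:rates} fails for some $z>0$. Then, for some $c>\alpha(x)$, the function $s\mapsto u(x,z,s)-cs$ attains its maximum over $[t',t]$ at a time later than $t'$. This contradicts Lemma \ref{lem:slopes}(a). For $z=0$, choose $m_j=(x_j,z_j,t_j)\in\Omega$ tending to $(x,0,t)$ with $P(m_j)\to u(x,0,t)$. For large $j$,
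\[
P(m_j)\le u(m_j)\le u(x_j,z_j,t')+\alpha(x_j)(t_j-t'),
\]
and the inequality follows by upper semicontinuity. The inequality for $v$ follows in the same way from Lemma \ref{lem:slopes}(b), with $c<0$. Hence $P\le u\le v\le\tilde P$ in $\Omega$, and by symmetry $P=\tilde P$.

\emph{Existence.} Now let $u$ and $v$ be the upper and lower limits on $\Ob$ of the functions $P_h|_{G_h}$ (Definition \ref{def:limits}). Then $v\le u$. By Proposition \ref{prop:ODE}, both are bounded, equal $g$ at $t=0$, and satisfy \eqref{eq:rates}.

To see that $u$ is a subsolution, let $u-\psi$ have a local maximum at $m\in\Ob$, with $u(m)>g(m)$ if $m\in\Gamma$. In particular $t>0$ at $m$. Adding $|\cdot-m|^4$ to $\psi$ makes the maximum strict. By Lemma \ref{lem:max}, along a subsequence, $P_h-\psi$ attains its maximum over the part of $G_h$ in a fixed neighborhood of $m$ at points $m_h\to m$, and $P_h(m_h)\to u(m)$. For small $h$, each neighbor $m'$ of $m_h$ satisfies
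\[
P_h(m')-P_h(m_h)\le\psi(m')-\psi(m_h).
\]
If $m'\in G_h$, this holds by maximality. Neighbors on $z=0$ occur only if $m\in\Gamma$, and for them the left side tends to $g(m)-u(m)<0$ while the right side tends to $0$. Maximality in $t$ and monotonicity now give
\[
\p_t\psi(m_h)\le\p_tP_h(m_h)=\Phi_h[P_h](m_h)\le\Phi_h[\psi](m_h).
\]
By \eqref{eq:consistent}, $\p_t\psi\le\Phi[\psi]$ at $m$. Reversing the inequalities shows that $v$ is a supersolution. Hence $u=v$ on $\Sigma$.

To reach the faces $z=1$ and $t=T$, extend $g$ continuously to $\bbT\times[0,2]\times[0,2T]$ and apply the same result on this box; the side lengths play no role in the proofs. The values of $P_h$ on $G_h$ do not change, since the equations at stage $z_k$ involve no later stage. So $u=v$ on all of $\Ob$. This function $P$ is both upper and lower semicontinuous, and it solves \eqref{eq:HJ}. Equality of the upper and lower limits on a compact set gives the uniform convergence.
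\end{proof}

\begin{remark}
In \cite[Theorem 3.1]{BHH}, $\alpha$ and $\rho_0$ are nonnegative and Lipschitz, and the total inflow is bounded. The inputs are also called regular just before that theorem. All we need of $\phi_{\rm bc}$ is that $\int_0^t\phi_{\rm bc}(x,s)\,ds$ be continuous in $(x,t)$, as is assumed of boundary data in \cite[Section 7]{CIL}. Example \ref{ex:jump} shows that the bound alone does not suffice.

Uniqueness uses no information on the faces $z=1$ and $t=T$, while the existence proof establishes the viscosity inequalities there as well. The theorem therefore holds whether or not the equation is imposed on these faces.
\end{remark}

\subsection{Higher Dimensional Models}

For $x\in\bbT^n$, the flux of \cite[Section 3.3]{BHH} is $\Phi=\min_{1\le d\le n}\Phi_d$. Here $\Phi_d$ is \eqref{eq:Phi} with $\p_{x_d}$, $\eta_d>0$, and $\kappa_d\ge0$ in place of $\p_x$, $\eta$, and $\kappa$. For the discrete flux we take the minimum of the one-dimensional ones, with steps $h_d=1/\lceil1/(\eta_d\delta)\rceil$, and let $\delta\to0$. It is monotone, and it satisfies \eqref{eq:consistent} because $h_d/\delta\to\eta_d$.

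\begin{proposition}
With these fluxes, and the same assumptions on $\alpha$ and $g$, Theorem \ref{thm:main} holds on $\bbT^n$.
\end{proposition}

\begin{proof}
Only the choice of test functions in Lemma \ref{lem:parabola} changes, and we use the notation of its proof. Steps 1 and 2 hold as written for $s\in\R^n$. Step 2 also applies along any line parallel to the $x_d$-axis, with the other coordinates of $x$ treated like $z$ and $t$.

Let $U_\tau$ be the average of $U$ against a smooth nonnegative kernel of radius $\tau$. Since $V-U+|s|^4$ has a strict minimum at $0$, the function $V-U_\tau+|s|^4$ has local minima $s_\tau\to0$ as $\tau\to0$. Step 2 gives a test function $\varphi$ for $v$ at a point $b$, with $\p_{x_d}^2\varphi(b)=\p_d^2U_\tau(s_\tau)+o(1)$ for every $d$. Choose $d$ with $\Phi[\varphi](b)=\Phi_d[\varphi](b)$.

For a small enough step $\tau'\le\tau$, the second difference quotient of $U_\tau$ at $s_\tau$ in direction $d$ is at most $\p_d^2U_\tau(s_\tau)+\tau$. It is an average of such quotients of $U$, so one of these, centered within $\tau$ of $s_\tau$, obeys the same bound. The parabola through its three points gives, as in Step 3, a test function $\psi$ for $u$ at a point $a$, with $\p_{x_d}^2\psi(a)\le\p_{x_d}^2\varphi(b)+o(1)$. The points and gradients converge as before. Since $\Phi[\psi]\le\Phi_d[\psi]$, the estimate \eqref{eq:final} is unchanged.
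\end{proof}

\section{Examples}\label{sec:examples}

These examples explain the form of the boundary condition and the hypothesis on $g$. They are not used in the proof.

\begin{example}[Attainment of the inflow data]\label{ex:trace}
Let $g$ be given by \eqref{eq:g}, fix $x$, and put $y(t)=P(x,0,t)$. By \eqref{eq:rates}, $y$ is Lipschitz with $0\le y'\le\alpha(x)$. At points of differentiability, Lemma \ref{lem:slopes} gives $y'=0$ if $y>g$, and $y'=\alpha(x)$ if $y<g$. Suppose that $0\le\phi_{\rm bc}\le\alpha$, as holds when the inflow is itself a value of the flux. Then $(y-g)^2$ is nonincreasing and vanishes at $t=0$, so the boundary condition holds pointwise. If instead $\phi_{\rm bc}>\alpha$, then $y<g$ for $t>0$, and the condition holds only in the viscosity sense.
\end{example}

\begin{example}[Discontinuous inflow]\label{ex:jump}
Take $\alpha=1$ and $\rho_0=0$, and let $\phi_{\rm bc}(x)$ be the indicator function of $(\frac14,\frac34)$. The total inflow is at most $T$. Suppose that $P$ is a solution which is continuous on $\Sigma$. Lemma \ref{lem:slopes} uses the continuity of $g$ only at the point considered, so the reasoning of Example \ref{ex:trace} applies for all $x\ne\frac14,\frac34$. It gives $P(x,0,t)=t\phi_{\rm bc}(x)$ for these $x$, which contradicts continuity.
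\end{example}

\section{Conclusion}

For continuous data and a nonnegative speed, existence and uniqueness for the data flow model follow by elementary means from the monotonicity and saturation of the flux. For the first-order flux with prescribed inflow, the same proof justifies the formal limit of \cite{BHH} at the level of the cumulative variable $P$. It does not address the regularity of the density $-\p_zP$, a question raised in \cite{BHH,HHV}.

\appendix
\section{Hamilton-Jacobi Theory}\label{sec:appendix}

\begin{definition}[Viscosity solutions]\label{def:visc}
An upper semicontinuous function $u:\Sigma\to\R$ is a \emph{subsolution} of \eqref{eq:HJ} if, whenever $\psi$ is $C^2$ near $m\in\Sigma$ and $u-\psi$ has a local maximum at $m$ relative to $\Sigma$,
\[
\p_t\psi(m)\le\Phi[\psi](m),\qquad\text{or else}\qquad m\in\Gamma\ \text{ and }\ u(m)\le g(m).
\]
A \emph{supersolution} is lower semicontinuous and satisfies the same condition at local minima, with both inequalities reversed. A function $P:\Omega\to\R$ is a \emph{solution} if its upper and lower semicontinuous envelopes $P^*$ and $P_*$, defined on $\Sigma$ by limits from $\Omega$, are a subsolution and a supersolution, respectively.
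\end{definition}

For functions continuous up to the boundary, this is the notion of \cite[Section 7]{CIL}.

\begin{definition}[Upper and lower limits]\label{def:limits}
Let $f_j$ be functions on subsets $B_j$ of a compact metric space $B$. Their \emph{upper limit} at $m\in B$ is the largest limit of $f_j(m_j)$ along subsequences with $B_j\ni m_j\to m$. Their \emph{lower limit} is the smallest such limit. By a diagonal argument these extremes are attained, and they are upper and lower semicontinuous in $m$, respectively.
\end{definition}

\begin{lemma}[Stability of strict maxima]\label{lem:max}
Let the $B_j$ be closed and the $f_j$ upper semicontinuous. Suppose that the upper limit $f$ has a finite maximum over $B$, attained only at $m$. Then, along a subsequence, maximum points $m_j$ of $f_j$ satisfy $m_j\to m$ and $f_j(m_j)\to f(m)$.
\end{lemma}

\begin{proof}
Choose a subsequence and points $m_j'\to m$ such that $f_j(m_j')\to f(m)$ and $m_j$ converges, say to $\tilde m$. Then $f(m)\le\liminf f_j(m_j)\le\limsup f_j(m_j)\le f(\tilde m)$. So $\tilde m=m$ and equality holds throughout.
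\end{proof}

The next lemma records what the saturation of the flux says about slopes in time.

\begin{lemma}[Slopes in time]\label{lem:slopes}
Let $u$ be a subsolution and $v$ a supersolution. Let $c\in\R$, $m=(x_0,z_0,t_0)\in\Sigma$, and $L=\{(x_0,z_0,t):0\le t\le t_0\}$.
\begin{enumerate}
\item[(a)] Suppose that $(u-ct)|_L$ has a local maximum at $m$, and that $u(m)>g(m)$ if $m\in\Gamma$. Then $c\le\alpha(x_0)$. If $z_0=0$, then $c\le0$.
\item[(b)] Suppose that $(v-ct)|_L$ has a local minimum at $m$, and that $v(m)<g(m)$ if $m\in\Gamma$. Then $c\ge0$. If $z_0=0$, then $c\ge\alpha(x_0)$.
\end{enumerate}
In particular, $u\le g\le v$ at $t=0$.
\end{lemma}

\begin{proof}
Let $\theta(z)=(z-z_0)^2$ if $z_0>0$ and $\theta(z)=z$ if $z_0=0$, and set
\[
\pi_K=(t-t_0)^2+K(t-t_0)_+^3+K|x-x_0|^2+K^2\theta(z).
\]
(a) Put $\psi=ct+\pi_K$ and work on a small compact neighborhood of $m$ in $\Sigma$. As $K\to\infty$, the upper limit of $u-\psi$ is $u-ct-(t-t_0)^2$ on $L$ and $-\infty$ elsewhere. By Lemma \ref{lem:max}, $u-\psi$ has maxima $m_K\to m$ along a sequence of $K$. Since $\pi_K\ge0=\pi_K(m)$, we have $u(m_K)\ge u(m)-o(1)$. So for large $K$, either $m_K\notin\Gamma$ or $u(m_K)>g(m_K)$. Therefore
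\[
c-o(1)\le\p_t\psi(m_K)\le\Phi[\psi](m_K)\le\alpha(x_0)+o(1).
\]
If $z_0=0$, then $-\p_z\psi=-K^2$, and $\Phi[\psi]=0$ by \eqref{eq:W}.

(b) In the same way, with $\psi=ct-\pi_K$, we find minima $m_K\to m$ of $v-\psi$ at which $c+o(1)\ge\p_t\psi\ge\Phi[\psi]\ge0$. If $z_0=0$, the arguments of $W$ are $K^2$ and $K^2-O(K)$. By \eqref{eq:W}, $\Phi[\psi](m_K)\to\alpha(x_0)$.

Finally, if $t_0=0$, then $L=\{m\}$ and the extremum conditions hold for every $c$. So neither $u(m)>g(m)$ nor $v(m)<g(m)$ is possible.
\end{proof}

The following lemma takes the place of the Crandall-Ishii lemma. We write $a_x$ for the $x$-coordinate of a point $a$, and $\nabla$ for the gradient in $(x,z,t)$.

\begin{lemma}[Three-point lemma]\label{lem:parabola}
Let $B$ be a closed ball, let $u,-v:B\to\R$ be upper semicontinuous, and let $K>0$. Suppose that $u(a)-v(b)-K|a-b|^2$ attains its maximum $\mu$ over $B\times B$ at an interior point $(\hat a,\hat b)$. Then for small $\tau>0$ there are smooth functions $\psi,\varphi$ and points $a,b$, depending on $\tau$, such that $u-\psi$ has a local maximum at $a$, $v-\varphi$ has a local minimum at $b$, and
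\[
\p_x^2\psi(a)\le\p_x^2\varphi(b).
\]
As $\tau\to0$, $(a,b)\to(\hat a,\hat b)$ and $\nabla\psi(a)-\nabla\varphi(b)\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one variable.} For $s\in\R$, let $m_s=\frac12(\hat a+\hat b)+(s,0,0)$, and define the continuous functions
\[
U(s)=\max_{a\in B}\big\{u(a)-2K|a-m_s|^2\big\},\qquad
V(s)=\min_{b\in B}\big\{v(b)+2K|b-m_s|^2\big\}.
\]
By the parallelogram law, the first expression in braces minus the second equals
\[
u(a)-v(b)-K|a-b|^2-K|a+b-2m_s|^2.
\]
Hence $U(s)-V(s)\le\mu=U(0)-V(0)$. Moreover, $\hat a$ and $\hat b$ are optimal for $s=0$, and any pair that is optimal for $s=0$ satisfies $a+b=2m_0$. Pairing an optimal $a$ with $\hat b$, and an optimal $b$ with $\hat a$, shows that $\hat a$ and $\hat b$ are the only optimal points. By compactness and semicontinuity, optimal points for $s$ tend to $\hat a$ and $\hat b$ as $s\to0$.

\emph{Step 2: transfer of test functions.} Let $\chi$ be smooth, let $U-\chi$ have a local maximum at $s$, and let $a$ be optimal for $s$. Then
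\[
(a',s')\mapsto u(a')-2K|a'-m_{s'}|^2-\chi(s')
\]
has a local maximum at $(a,s)$. Varying $s'$ alone gives $\chi'(s)=4K(a-m_s)_x$. Taking $s'=s+a'_x-a_x$ shows that $u-\psi$ has a local maximum at $a$, where $\psi(a')=\chi(s')+2K|a'-m_{s'}|^2$. The last term does not depend on $a'_x$, so
\[
\nabla\psi(a)=4K(a-m_s),\qquad\p_x^2\psi(a)=\chi''(s).
\]
Likewise, if $V-\tilde\chi$ has a local minimum at $\tilde s$ and $b$ is optimal for $\tilde s$, then $v-\varphi$ has a local minimum at $b$ for a smooth $\varphi$ with
\[
\nabla\varphi(b)=4K(m_{\tilde s}-b),\qquad\p_x^2\varphi(b)=\tilde\chi''(\tilde s).
\]
By Step 1, both gradients tend to $2K(\hat a-\hat b)$ as $s,\tilde s\to0$.

\emph{Step 3: two parabolas.} Let $\chi$ and $\tilde\chi$ be the polynomials of degree at most two that interpolate $U$ and $V$ at $-\tau,0,\tau$. Since $U-\chi$ vanishes at these three points, it attains its maximum over $[-\tau,\tau]$ at an interior point $s$. Similarly, $V-\tilde\chi$ attains its minimum at an interior point $\tilde s$. Because $U-V$ is largest at $0$,
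\[
\chi''-\tilde\chi''=\frac{(U-V)(\tau)-2(U-V)(0)+(U-V)(-\tau)}{\tau^2}\le0.
\]
Step 2 now gives the result.
\end{proof}

\begin{lemma}[Comparison principle]\label{lem:comparison}
If a subsolution $u$ and a supersolution $v$ satisfy \eqref{eq:rates}, then $u\le v$ on $\Sigma$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:slopes}, $u\le v$ at $t=0$, so \eqref{eq:rates} gives $u-v\le T\max\alpha$. Suppose that $u>v$ somewhere. For small $\sigma>0$, the function
\[
u-v-\frac{\sigma}{T-t}-\frac{\sigma}{1-z}
\]
then attains a positive maximum over $\Sigma$, at a point $m=(x_0,z_0,t_0)$. There $u(m)>v(m)$, so $t_0>0$. Put $\gamma=\sigma/T^2$.

\emph{The case $z_0=0$.} For $0\le t<t_0$, write $[f]=\big(f(m)-f(x_0,0,t)\big)/(t_0-t)$. Maximality gives $[u]\ge[v]+\gamma$, while \eqref{eq:rates} gives $[v]\ge0$ and $[u]\le\alpha(x_0)$. Hence
\[
[u]\ge\gamma,\qquad[v]\le\alpha(x_0)-\gamma.
\]
Lemma \ref{lem:slopes}(a) with $c=\gamma$ now forces $u(m)\le g(m)$, and Lemma \ref{lem:slopes}(b) with $c=\alpha(x_0)-\gamma$ forces $v(m)\ge g(m)$. This contradicts $u(m)>v(m)$.

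\emph{The case $z_0>0$.} On a closed ball $B\subset\Omega$ centered at $m$, let
\[
\tilde u=u-\frac{\sigma}{T-t}-\frac{\sigma}{1-z}-|\cdot-m|^4,
\]
so that $m$ is the only maximum point of $\tilde u-v$. Adding $\sigma/(T-t)$ to a test function raises its time derivative by at least $\gamma$. Adding $\sigma/(1-z)$ lowers both arguments of $W$. Since $W$ is Lipschitz, adding the quartic changes $\p_t\psi-\Phi[\psi]$ by at most $\gamma/2$ if $B$ is small. Therefore
\begin{equation}\label{eq:strict}
\p_t\psi+\gamma/2\le\Phi[\psi]\qquad\text{at every interior local maximum of }\tilde u-\psi.
\end{equation}

By Lemma \ref{lem:max}, maximum points $(\hat a,\hat b)$ of $\tilde u(a)-v(b)-K|a-b|^2$ over $B\times B$ tend to $(m,m)$ along a sequence $K\to\infty$. Fix $K$ such that $(\hat a,\hat b)$ is interior and $|\alpha(\hat a_x)-\alpha(\hat b_x)|<\gamma/2$. Apply Lemma \ref{lem:parabola} to $\tilde u$ and $v$, and subtract the inequality $\p_t\varphi(b)\ge\Phi[\varphi](b)$ from \eqref{eq:strict} at $a$. As $\tau\to0$,
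\begin{equation}\label{eq:final}
\gamma/2\le\Phi[\psi](a)-\Phi[\varphi](b)+o(1)\le|\alpha(\hat a_x)-\alpha(\hat b_x)|+o(1).
\end{equation}
The second inequality holds because the gradients differ by $o(1)$, the second derivatives are ordered, and $W$ is Lipschitz, nondecreasing, and between $0$ and $1$. This contradicts the choice of $K$.
\end{proof}

\end{document}
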